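# Conditional Lower Bounds for Learning Chordal Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

From the $2^n$ local scores of $n$ variables, an optimal Bayesian network can be found in $O^*(2^n)$ time. The dynamic programming algorithms for chordal Markov networks instead fill tables of $3^n$ entries. We show that an exponential gap is unavoidable, assuming that Set Cover with $N$ elements and sets of unrestricted size has no randomized $O^*((2-\varepsilon)^N)$-time algorithm. First, the posterior probability of an edge cannot be computed to polynomially many bits in $O^*((3-\varepsilon)^n)$ time. This holds for every prior that is invariant under relabeling and gives each chordal graph probability at least $2^{-\mathrm{poly}(n)}$, and it also follows from the analogous assumption on the permanent. The bound matches an algorithm of Kangas et al. (UAI 2015). Second, an optimal network cannot be found in $O^*(2.08^n)$ time, even for polynomially bounded integer log-scores. For such scores the base rises to the optimal value 3 under a stronger assumption, concerning batches of Set Cover instances.

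## 1 Introduction

*Chordal Markov networks*, or *decomposable models*, are the Markov networks that can also be written as Bayesian networks. Finding one that maximizes a decomposable score is NP-hard already for treewidth 2 [1]. Corander et al. [2] gave an exact method based on constraint solvers. Kangas, Niinimäki, and Koivisto [3] then solved the problem by dynamic programming over junction trees, in $O(4^n)$ time with tables of $O(3^n)$ entries. They later showed that edge posteriors, under a suitable prior, take only $O(n^33^n)$ operations [4].

These bounds leave a puzzle. Bayesian networks form a larger class of models, yet the same local scores yield an optimal Bayesian network in $O^*(2^n)$ time, which is nearly linear in the input [5, 6]. With a suitable prior, the same is true of arc posteriors [5]. One may thus suspect that a better representation of chordal graphs, or a better prior, would remove the larger tables.

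Here we show that such an improvement would also improve two classical algorithms. Set Cover on $N$ elements and the permanent of an $N\times N$ integer matrix can be computed in $O^*(2^N)$ time [7, 8], and we know of no algorithm with a smaller base for either. We prove the following.

- High-precision edge posteriors in $O^*((3-\varepsilon)^n)$ time would lower the base for both problems. The prior may be any that is invariant under relabeling and bounded below by $2^{-\mathrm{poly}(n)}$. If cliques are limited to $w=\beta n$ vertices, the threshold becomes $\sum_{i\le w}\binom ni2^{n-i}$, the table size of Kangas et al. [3, Theorem 7].
- Finding an optimal network in $O^*(2.08^n)$ time would lower the base for Set Cover.
- Finding one in $O^*((3-\varepsilon)^n)$ time would lower the base of the time per instance for detecting a yes-instance among exponentially many Set Cover instances.

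The earlier hardness results that we know for chordal networks concern NP-hardness [1, 9], which does not exclude time nearly linear in a full score table. For polytrees, Harviainen et al. [10] derived a bound with base 2 from the Set Cover Conjecture [11]. That conjecture concerns sets of bounded size and has since been refuted [12, 13]. We do not use it: the new algorithms reach sets of size a small constant times $\log N$, whereas we allow any size. Our theorems are stated as reductions and remain valid whatever the fate of the assumptions.

The main idea is that the *position* of one large separator can name one of exponentially many instances, while the remaining vertices solve that instance. Several ingredients are borrowed. Grouping a cover into a constant number of parts follows Björklund and Kaski [14] and Pratt [15]. Ball et al. [16] derived hardness of batch evaluation from self-reducibility for other problems. Writing scores as sums over complete sets is standard [1, 9], and our use of deleted vertices as storage resembles write-once memory [17].

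We begin by defining the problems. We then state and prove the lower bounds and compare them with upper bounds. Finally, we transfer the bounds for maximization to the BIC score of binary data.

## 2 The problems of maximization and averaging

Let $V$ be a set of $n$ vertices. A *clique* is a maximal complete set, and the *width* of a graph is the size of its largest clique. A chordal graph $G$ on $V$ has at most $n$ cliques. They can be arranged in a *junction tree*, in which the cliques containing any given vertex form a subtree. The intersections of adjacent cliques form the multiset of *separators*.

Given positive *local scores* $p(A)$ for $A\subseteq V$, with $p(\varnothing)=1$, or *log-scores* $q(A)$, with $q(\varnothing)=0$, we write
$$s(G)=\prod_C p(C)\Big/\prod_S p(S),\qquad q(G)=\sum_C q(C)-\sum_S q(S),$$
where $C$ runs through the cliques and $S$ through the separators.

Let $[A]$ be 1 if $A$ is complete in $G$, and 0 otherwise. The cliques containing a nonempty complete set form a subtree, which has one more node than edges. Hence, for nonempty $A$,
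$$[A]=\#\{C: A\subseteq C\}-\#\{S: A\subseteq S\}.\tag{1}$$

In *maximization* we are given a table of integers $q(A)$ and must return a chordal graph maximizing $q(G)$.

In *averaging*, a prior $\pi$ on chordal graphs is fixed for each $n$. We are given $b$, a table of $b$-bit rationals $p(A)$, and a vertex pair $e$. Let
$$Z=\sum_G\pi(G)s(G),\qquad \Pr(e)=\frac1Z\sum_{G\ni e}\pi(G)s(G).$$
An algorithm for averaging may be of either of two kinds: it computes the edge posterior $\Pr(e)$ to additive error $2^{-b}$, or the marginal likelihood $Z$ to relative error $2^{-b}$.

**Definition 1 (Regular prior).** Let $0<\beta\le1$. A prior is *$\beta$-regular* if isomorphic graphs have equal probability and every chordal graph of width at most $\beta n$ has probability at least $2^{-n^{O(1)}}$.

The uniform prior is 1-regular. So is the *junction tree prior*, which is proportional to the number of rooted junction trees of the graph. Both are $\beta$-regular when restricted to width at most $\beta n$.

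*Set Cover* asks for the least number of given sets that cover a universe of $N$ elements. *Batch Set Cover* takes $3^N$ such instances, each with a budget, and asks whether at least one has a cover within its budget. Solving the instances separately takes $O^*(6^N)$ time.

The notation $O^*$ hides factors polynomial in $n$ or $N$, in the bit length of the numbers, and in the number of sets per instance. Algorithms have random access and may be randomized with bounded error. We make the error of subroutine calls negligible by repetition. We write $H$ for the binary entropy function and assume throughout that $n$ and $N$ are sufficiently large.

## 3 Bag systems and lower bounds

For $0<\beta\le1$, define
$$\kappa(\beta)=1-\gamma+H(\gamma),\qquad\text{where }\gamma=\min\{\beta,1/3\}.$$
Then $\kappa(\beta)>1$, and $\kappa(\beta)=\log_23$ for $\beta\ge1/3$. We prove three theorems.

**Theorem 1.** *Suppose that averaging under some $\beta$-regular prior takes $O^*(c^n)$ time, where $c\ge2$. Then, for every $\varepsilon>0$, the permanent and Set Cover can be computed in $O^*((c^{1/\kappa(\beta)}+\varepsilon)^N)$ time. In particular, $c<3$ for a 1-regular prior gives a base below 2 for both problems.*

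**Theorem 2.** *Suppose that maximization with polynomially bounded log-scores takes $O^*(c^n)$ time, where $c\ge2$. Then Set Cover can be solved in randomized $O^*(c^{N/1.06})$ time. This is $O^*(1.924^N)$ for $c=2$ and $O^*(1.996^N)$ for $c=2.08$. If the algorithm accepts arbitrary integer log-scores, the same bounds hold for the asymmetric traveling salesman problem (TSP) with arbitrary integer lengths.*

**Theorem 3.** *Suppose that maximization with polynomially bounded log-scores takes $O^*(c^n)$ time for some $c<3$. Then Batch Set Cover can be solved in $O^*((6-\varepsilon)^N)$ time for some $\varepsilon>0$.*

We first put the source problems in a common form, and then show how local scores can prescribe the shape of a chordal graph.

### 3.1 Partitions into small sets

Fix a large constant $r$, and put $\eta=1.01/r$ and $\delta=H(2\eta)$. Both tend to zero as $r$ grows. Call a subset of an $N$-element universe $U$ *small* if it has at most $\eta N$ elements. We will use two standard estimates. A $\nu$-set has at most $2^{\delta\nu}$ subsets of size at most $2\eta\nu$. If $N\le2\nu$, then $U$ has at most $2^{H(\eta)N}\le2^{2\delta\nu}$ small subsets.

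**Definition 2 (Partition problems).** A *split* is a tuple $(X_1,\dots,X_r)$ of pairwise disjoint small sets with union $U$. Given integer tables $x_1,\dots,x_r$ on the small sets, *Partition Sum* asks for the sum of $\prod_i x_i(X_i)$ over all splits. *Min Partition* asks for the minimum of $\sum_i x_i(X_i)$.

**Lemma 4.** *In $O^*(2^{H(\eta)N})$ time, the permanent and Set Cover reduce to polynomially many instances of Partition Sum, and Set Cover and TSP reduce to polynomially many instances of Min Partition. All instances have $N$ elements. The Min Partition instances for Set Cover have entries in $\{0,\dots,N\}$.*

*Proof.* For the permanent, divide the rows into $r$ nearly equal blocks. Let $x_i(X)$ be the permanent of the submatrix on block $i$ and columns $X$, or zero if it is not square. The partition sum is the permanent of the matrix.

For Set Cover, assume that a cover exists. For each subfamily $\mathcal F$ of at most $100r$ sets, let $x_i(X)$ be the least number of sets needed to cover $X\setminus\bigcup\mathcal F$. Every split gives a cover of size at most $|\mathcal F|+\sum_i x_i(X_i)$.

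Conversely, take an optimal cover and assign each element to one of its sets that contains it. Let $\mathcal F$ consist of the sets assigned more than $N/(100r)$ elements. Treat the elements assigned to any other set as one piece, and the remaining elements as singleton pieces. Put the pieces one by one into the currently smallest of $r$ parts. Each part ends with at most $N/r+N/(100r)$ elements, and this split attains the optimum.

To pass to Partition Sum, replace each entry $x$ by $\theta^{N-x}$, where $\theta=r^N+1$ exceeds the number of splits. The integer part of the base-$\theta$ logarithm of the sum is $rN$ minus the minimum.

For TSP, cut the tour into $r$ nearly equal paths and enumerate their first cities $v_1,\dots,v_r$, with $v_{r+1}=v_1$. Let $x_i(X)$ be the least length of a path that starts at $v_i$, visits exactly $X$, and then steps to $v_{i+1}$. If $v_i\notin X$, use a prohibitively large value.

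All the tables are computed by the usual dynamic programs over subsets, restricted to small sets. $\square$

### 3.2 Prescribing the junction tree

A set has the same local score whether it occurs as a clique or as a separator. Penalizing it in one role therefore rewards it in the other. A constant number of extra vertices removes this difficulty.

**Definition 3 (Bag system).** A *bag system* on a set $P$ consists of a tree $T$ of constant size, a family $\mathcal B_t$ of subsets of $P$ for each node $t$, and some *inclusions* of the form $B_u\subseteq B_t$ for adjacent nodes $u,t$. An *assignment* $B$ selects bags $B_t\in\mathcal B_t$ that satisfy the inclusions and the *junction property (JP)*: for every $v\in P$, the nodes whose bags contain $v$ form a possibly empty subtree.

Let $T^+$ be $T$ with two new leaves $t',t''$ attached to each node $t$. Call its nodes *markers*, and let $V$ consist of $P$ and the markers. Thus $n=|P|+O(1)$.

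For any bags satisfying JP, define a graph $G_B$ on $V$. The markers induce $T^+$. The neighbors in $P$ of each of $t,t',t''$ are the members of $B_t$. Two members of $P$ are adjacent if and only if they share a bag.

**Lemma 5.** *Each $G_B$ is chordal and has width at most $\max_t|B_t|+2$. Given the families $\mathcal B_t$, one can compute in $O^*(2^n)$ time polynomially bounded integer log-scores $q_0$ and an integer $\lambda$ such that $q_0(G_B)=\lambda$ for every assignment $B$, and $q_0(G)\le\lambda-1$ for every other chordal graph $G$.*

*Proof.* Subdivide each edge of $T^+$ once. Represent a marker by itself and its adjacent subdivision nodes. Represent $v\in P$ by the subtree spanned by the markers adjacent to $v$. Apart from isolated vertices, $G_B$ is the intersection graph of these subtrees, so it is chordal [18]. Pairwise intersecting subtrees share a node, which gives the width bound.

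The marker $t'$ lies in just one clique, $B_t\cup\{t,t'\}$, and hence in no separator. Consequently, for any functions $\varphi_t$ on the subsets of $P$,
$$q_\varphi(A)=\sum_{t:\,t'\in A}\varphi_t(A\cap P)\quad\text{satisfies}\quad q_\varphi(G_B)=\sum_t\varphi_t(B_t).\tag{2}$$

Now let $G$ be any chordal graph on $V$. Add to the list of inclusions both directions between $t$ and $t'$, and both directions between $t$ and $t''$. Define
$$\begin{aligned}
\Delta_1&=\sum_{xy\in E(T^+)}(1-[xy])+\sum_{\text{other marker pairs }xy}[xy],\\
\Delta_2&=\sum_{\text{inclusions }B_y\subseteq B_x}\ \sum_{v\in P}\big([yv]-[xyv]\big),\\
\Delta_3&=\sum_{\{u,v\}\subseteq P}\Big([uv]-\sum_{t\in T}[tuv]+\sum_{st\in E(T)}[stuv]\Big).
\end{aligned}$$
Always $\Delta_1,\Delta_2\ge0$ and $|\Delta_3|<n^3$.

Suppose that $\Delta_1=\Delta_2=0$, and let $B_t$ be the set of neighbors of $t$ in $P$. The markers induce $T^+$, and the inclusions hold. If JP failed for $v$, some path in $T$ with at least two edges would have only its ends adjacent to $v$. This would give a chordless cycle, so JP holds.

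Each $B_t$ is complete, because two nonadjacent members would form a chordless 4-cycle with $t'$ and $t''$. The bags containing both $u$ and $v$ form a subtree. The summand of $\Delta_3$ is therefore 1 if $uv$ is an edge contained in no bag, and 0 otherwise.

It follows that $\Delta=n^3(\Delta_1+\Delta_2)+\Delta_3$ is a nonnegative integer. It vanishes exactly on the graphs $G_B$ whose bags satisfy JP and the inclusions.

Finally, let $\varphi_t$ be 0 on $\mathcal B_t$ and 1 elsewhere. Then $q_\varphi(G)>-n^2$ for all $G$. By (2), the integer $n^2\Delta+q_\varphi(G)$ is zero on the graphs of assignments and positive on all others. By (1), each indicator $[A]$ is the value of the log-score that is 1 on the supersets of $A$ and 0 elsewhere. Hence $n^2\Delta+q_\varphi(G)$ has the form $\lambda-q_0(G)$, with $q_0$ as claimed. $\square$

**Corollary 6.** *Given integer costs $\varphi_t$ with $|\varphi_t|\le\Phi$, where $\Phi$ is a positive integer, one call to maximization finds an assignment minimizing $\sum_t\varphi_t(B_t)$ or shows that no assignment exists. The log-scores are bounded by $\Phi n^{O(1)}$.*

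*Proof.* Use $q=5n^2\Phi\,q_0-q_\varphi$. Since $|q_\varphi(G)|\le2n^2\Phi$, the graph of any assignment beats every graph that does not come from an assignment. Now apply (2). $\square$

### 3.3 Many instances in one network

The next lemma lets the central bag of a star select an instance.

**Lemma 7.** *Let $|P|=\nu=\ell+M$, and let $m_1,\dots,m_r\le2\eta\nu$ be nonnegative integers with sum $M$. Suppose that*
$$1\le K\le\binom{\nu}{\ell}2^{-2\delta\nu}.$$
*In $O^*(2^\nu)$ time one can construct a bag system on $P$, whose tree is a star with leaves $1,\dots,r$, with the following properties.*

1. *Assignments correspond bijectively to tuples $(k,R_1,\dots,R_r)$, where $1\le k\le K$ and the $R_i$ are disjoint subsets of $\{1,\dots,M\}$ with $|R_i|=m_i$.*
2. *The bag of leaf $i$ determines $(k,R_i)$, through a table built with the system.*
3. *Any two assignments differ by a permutation of $P$, and all bags have at most $\ell+2\eta\nu$ elements.*

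*Proof.* Greedily choose $\ell$-subsets $C_1,\dots,C_K$ of $P$ with $|C_j\setminus C_k|>2\eta\nu$ for $j\ne k$, as in Gilbert's construction of codes [19]. Each choice rules out at most $2^{2\delta\nu}$ sets, counted by the elements removed and added. So $K$ choices are possible, in $O^*(2^\nu)$ time in total.

Let the family at the center consist of the sets $C_k$. Let the family at leaf $i$ consist of the sets $C_k\cup R$ with $R\subseteq P\setminus C_k$ and $|R|=m_i$. Each of these contains only one of $C_1,\dots,C_K$. Require each leaf bag to include the central bag.

In an assignment with central bag $C_k$, JP says exactly that the sets $B_i\setminus C_k$ are pairwise disjoint. Identifying $P\setminus C_k$ with $\{1,\dots,M\}$ in increasing order gives all three properties. $\square$

With $\ell=\nu/3$, the star holds about $\binom{\nu}{\nu/3}$ instances on $2\nu/3$ elements each. Solving them separately would take about $3^\nu$ steps. For Theorem 1, we turn one large instance into just such a collection by inclusion–exclusion.

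*Proof of Theorem 1.* Choose $0<\gamma<\min\{\beta,1/3\}$. Then choose $r$ so large that $\gamma+2\eta<\beta$ and
$$\kappa'=1-\gamma+H(\gamma)-3\delta>1.$$
We can make $\kappa'$ arbitrarily close to $\kappa(\beta)$. By Lemma 4 it suffices to solve Partition Sum in $O^*(c^{N/\kappa'})$ time.

Put $\nu=\lceil N/\kappa'\rceil$, $\ell=\lfloor\gamma\nu\rfloor$, and $M=\nu-\ell$, so that $M\le N\le2\nu$. Divide $U$ into $U_1$ and $U_2$ with $|U_2|=M$. Then $|U_1|\le(H(\gamma)-3\delta)\nu$, and so $K=2^{|U_1|}$ satisfies the condition of Lemma 7.

*Step 1: from one instance to $K$ instances.* We sum separately over the polynomially many choices of the sizes $a_i=|X_i\cap U_1|$ and $m_i=|X_i\cap U_2|$. For $J\subseteq U_1$ and an $m_i$-subset $R$ of $U_2$, let
$$x_i^J(R)=\sum_{A\subseteq J,\ |A|=a_i}x_i(A\cup R).$$
Computing all these values takes $O^*(K2^{2\delta\nu})\le O^*(2^\nu)$ time. The contribution of the chosen sizes is
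$$\sum_{J\subseteq U_1}(-1)^{|U_1\setminus J|}\sum_{R_1,\dots,R_r}\ \prod_i x_i^J(R_i),\tag{3}$$
where the $R_i$ partition $U_2$ and $|R_i|=m_i$. Indeed, the alternating sum retains a tuple $(A_1,\dots,A_r)$ exactly when its union is $U_1$. As $\sum_i a_i=|U_1|$, its sets are then disjoint.

Absorb the sign into $x_1^J$. If we add $z$ to every entry of every table, (3) becomes a polynomial of degree at most $r$ in $z$. We can interpolate it from $r+1$ large integer values of $z$. It therefore suffices to compute
$$y=\sum_J\sum_{R_1,\dots,R_r}\prod_i x_i^J(R_i)$$
for integer entries between 1 and some $\Phi$ of polynomial bit length.

*Step 2: from $K$ instances to one network.* Take the system of Lemma 7, with the sets $J$ as indices. Add two elements $u_0,u_1$ to $P$, and modify the families so that every bag also contains exactly one of them. By the inclusions, all bags of an assignment contain the same one.

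For a permitted bag at leaf $i$ that contains $u_1$ and represents $(J,R)$, let $\psi_i$ take the value $x_i^J(R)$. On all other sets let it be 1. For a large integer $\theta$, define
$$p(A)=\theta^{q_0(A)}\prod_{i:\,i'\in A}\psi_i(A\cap P).$$
By the multiplicative form of (2), every assignment has $s(G_B)=\theta^\lambda\prod_i\psi_i(B_i)$.

The graphs of all assignments are isomorphic, and their width is at most $\ell+2\eta\nu+3\le\beta n$. They thus share one prior probability $\pi_0\ge2^{-n^{O(1)}}$. Their contribution to $Z$ is
$$Z_0=\pi_0\theta^\lambda(y+y_0),\qquad\text{where }y_0=\frac{K\,M!}{m_1!\cdots m_r!}.$$
Here $y$ comes from the assignments using $u_1$, and $y_0$ from those using $u_0$.

*Step 3: recovering the sum.* Every other graph has score at most $\theta^{\lambda-1}\Phi^{n^2}$. Hence
$$Z_0\le Z\le(1+\xi)Z_0,\qquad\text{where }\xi=\frac{\Phi^{n^2}}{\pi_0\theta}.$$
Let $e$ be the pair formed by the central marker and $u_1$. Then
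$$\Big|\Pr(e)-\frac{y}{y+y_0}\Big|\le\xi.$$
We know $y_0$, and $y$ is an integer no larger than $y_0\Phi^r$. So polynomially large $\log\theta$ and $b$ suffice to recover $y$ from $\Pr(e)$ by rounding.

If the algorithm computes $Z$ instead, run it also with all $\psi_i=1$. The ratio of the two answers approximates $(y+y_0)/(2y_0)$, which again determines $y$. Neither case requires the value of $\pi_0$.

We have made polynomially many calls with $n=\nu+O(1)$ and used $O^*(2^\nu)$ further time. The total is $O^*(c^\nu)$. $\square$

*Proof of Theorem 3.* We may assume $c\ge2$. Choose $r$ so large that $4^\delta c<3$. Put $M=N$, $\nu=\lceil3N/2\rceil$, and $\ell=\nu-N$. The largest $K$ permitted by Lemma 7 satisfies
$$3^\nu2^{-N-2\delta\nu}/N^{O(1)}\le K\le3^N.$$

Apply Lemma 4 to each Set Cover instance. Add $|\mathcal F|$ to $x_1$ and subtract the budget, which we may assume is at most $N$. The question is now whether one of $O^*(3^N)$ Min Partition instances has value at most zero.

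Divide these instances into groups of at most $K$. For each group and each size vector $(m_1,\dots,m_r)$, use Lemma 7. Let the cost of a bag at leaf $i$ representing $(k,R)$ be the entry $x_i(R)$ of instance $k$. Corollary 6 finds the least value in $O^*(c^\nu)$ time. These calls take
$$O^*(3^Nc^\nu/K)=O^*\big(6^N(4^\delta c/3)^\nu\big)$$
time, and preparing the instances takes $O^*(3^N2^{H(\eta)N})$ time. Both bounds have a base below 6. $\square$

### 3.4 Maximization without cancellation

Maximization cannot evaluate the alternating sum (3). Instead, we let the root bag name a partition of $U_1$ into four sets. Each branch then records how its set is divided further, by deleting vertices from that bag. The saving arises because different branches can delete different vertices, and so reuse the same storage.

*Proof of Theorem 2.* By Lemma 4 it suffices to solve Min Partition. Take $r=2^{D+2}$, with $D$ so large that $\delta<0.001$. Let $\nu$ be the least multiple of $100\cdot2^D$ with $1.06\nu\ge N$, and let $P$ be an ordered $\nu$-set. Choose $U_2\subseteq U$ uniformly at random with $|U_2|=0.85\nu$, and put $U_1=U\setminus U_2$. Then $|U_1|\le0.21\nu$.

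We run the construction below for every vector $(m_1,\dots,m_r)$ with $m_i\le\eta N$ and sum $|U_2|$. From $H(0.2)=0.72192\ldots$ and $H(0.12)=0.52936\ldots$ we get
$$0.15H(0.2)>0.108,\qquad H(0.12)-0.15H(0.2)>0.421.\tag{4}$$

*The tree.* The root has depth 0 and four children. Every node at depth $1,\dots,D$ has two children, so there are $r$ leaves. The bag of each internal node other than the root must be included in its parent's bag. Each leaf bag must include its parent's bag.

*The code.* For every map $\sigma:U_1\to\{1,2,3,4\}$, independently choose a uniformly random subset $C_\sigma\subseteq P$ of size $0.15\nu$. There are at most $2^{0.42\nu}$ such maps. Cut $C_\sigma$, in increasing order, into segments of sizes $0.15\cdot2^{-j}\nu$ for $j=1,\dots,D$, and a remainder.

Put $L_j=\lfloor0.108\cdot2^{-j}\nu\rfloor$. By (4), segment $j$ has at least $2^{L_j}$ subsets containing exactly four fifths of its elements. Let the lexicographically first $2^{L_j}$ of them encode the binary strings of length $L_j$.

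A *$d$-thinning* of $C_\sigma$ is obtained by replacing each segment $j\le d$ with the encoding of some string $z_j$. Its size is $\ell_d=(0.12+0.03\cdot2^{-d})\nu$.

*The bags.* For an internal node let $d$ be its depth, and for a leaf let $d=D$. Say that $\sigma$ *fits* a set $B$ at this node if $|B\cap C_\sigma|\ge\ell_d$. The family of the node consists of the sets $B$ such that:

- $|B|=\ell_d$ at an internal node, and $|B|=\ell_D+m_i$ at leaf $i$;
- exactly one $\sigma$ fits $B$;
- for that $\sigma$, the set $B\cap C_\sigma$ is a $d$-thinning of $C_\sigma$.

A bag at leaf $i$ thus determines $\sigma$ and strings $z_1,\dots,z_D$. These define subsets of $U_1$ along the path to the leaf. The $a$th child of the root receives $\sigma^{-1}(a)$. A node at depth $j\ge1$ passes the $k$th element of its set to its left or right child according to bit $k$ of $z_j$, and to the left if $k>L_j$. Let $A_i$ be the set that reaches leaf $i$.

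Identify $P\setminus C_\sigma$ with $U_2$ in increasing order. Let $R_i$ correspond to $B\setminus C_\sigma$, and put $X_i=A_i\cup R_i$. If $X_i$ is not small, remove the bag from the family. Otherwise give it cost $x_i(X_i)$.

For each $\sigma$ and each node, at most $2^{(0.15+\delta)\nu}$ sets of the prescribed size are fitted. Enumerating them builds all families and costs in $O^*(2^\nu)$ time.

*Every assignment gives a split of the same cost.* Let the root bag be $C_\sigma$. By the inclusions, $\sigma$ fits every bag, so all nodes decode the same $\sigma$. Nested sets of equal size are equal. Hence every descendant of a node at depth $j$ reads the same string $z_j$ as that node. It follows that the sets $A_i$ partition $U_1$.

No internal bag contains a vertex outside $C_\sigma$. By JP, the sets $R_i$ are therefore disjoint. Their sizes sum to $|U_2|$, so they partition $U_2$.

*An optimal split is represented with probability $1-o(1)$.* Fix an optimal split $(X_1,\dots,X_r)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|X_i\cap U_1|\le1.02\cdot0.21\nu/r$ for all $i$. Condition on such a choice of $U_1$, and consider the sizes $m_i=|X_i\cap U_2|$.

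A node at depth $1\le j\le D$ has $r2^{-j-1}$ leaves below it. Their parts contain at most $0.1071\cdot2^{-j}\nu\le L_j$ elements of $U_1$. So some map $\sigma$, together with a string at each such node, routes all elements correctly. Form the corresponding thinnings of $C_\sigma$, and add the image of $X_i\cap U_2$ at leaf $i$. These bags satisfy JP, the inclusions, and all other conditions except possibly the uniqueness of $\sigma$.

The bags are independent of $C_{\sigma'}$ for $\sigma'\ne\sigma$. For $\sigma'$ to fit a given bag, $C_{\sigma'}$ must contain one of at most $2^{\delta\nu}$ specified sets, each of size at least $0.12\nu$. By (4), this has probability at most
$$2^{\delta\nu}\binom{0.15\nu}{0.12\nu}\Big/\binom{\nu}{0.12\nu}\le(\nu+1)\,2^{(\delta-0.421)\nu}.$$
A union bound over at most $2^{0.42\nu}$ maps and a constant number of nodes gives failure probability $o(1)$.

Corollary 6 now finds an optimal split with probability $1-o(1)$. It uses polynomially many calls with $n=N/1.06+O(1)$. For Set Cover the costs, and hence the log-scores, are polynomially bounded. $\square$

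### 3.5 Matching time requirements

The thresholds in Theorems 1 and 3 cannot be raised without lowering the bases of the source problems. For unbounded width, the required averaging algorithm is due to Kangas et al. [4]. We include its routine adaptation to bounded width and to maximization.

**Proposition 8.** *Let $\Theta=\sum_{i\le w}\binom ni2^{n-i}$. Averaging under the junction tree prior restricted to width at most $w$ takes $O^*(\Theta)$ time. So does maximization over graphs of width at most $w$ with polynomially bounded log-scores.*

*Proof.* We use the sum form of the recurrences of Kangas et al. [3, 4]. The two arguments of each function are disjoint, the first has size at most $w$, and $g(C,\varnothing)=1$:
$$\begin{aligned}
f(S,R)&=\sum_{S\subsetneq C\subseteq S\cup R,\ |C|\le w}p(C)\,g(C,R\setminus C),\\
h(C,R)&=\sum_{S\subsetneq C}f(S,R)/p(S),\\
|R|\,g(C,R)&=\sum_{\varnothing\ne R'\subseteq R}|R'|\,h(C,R')\,g(C,R\setminus R').
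\end{aligned}$$
Then $f(\varnothing,V)$ is the total score of all rooted junction trees of width at most $w$. Omitting the cliques that contain $e$ gives $1-\Pr(e)$ as a ratio. Setting $p=1$ gives the normalizing constant of the prior.

Evaluate the functions in increasing order of $|R|$. For fixed $S\cup R$, the first line is a superset sum. For fixed $R$, the second is a subset sum. Both range over downward closed families and take $O(n)$ operations per member [20]. For fixed $C$, the third line is a subset convolution and takes $O(n^22^{n-|C|})$ operations [21]. Each of the $n$ rounds thus takes $O(n^2\Theta)$ operations.

Every tree contributes a positive product of fewer than $2n$ factors. We may therefore first round the values $p(C)$ and $1/p(S)$ to $O(b+\log n)$ bits, and then compute exactly with numbers of polynomial length.

For maximization, take $p=\theta^q$, where $\theta=2^{n^{O(1)}}$ exceeds the number of terms in any fully expanded table entry. The integer parts of the base-$\theta$ logarithms of the entries are the optimal values of the subproblems. An optimal tree is traced back in $O^*(2^n)$ time. $\square$

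*Remark* 1. For $w=\lfloor\beta n\rfloor$, the quantity $\Theta$ equals $2^{\kappa(\beta)n}$ up to polynomial factors. Thus $2^{\kappa(\beta)}$ is the optimal base for averaging under this prior, provided that base 2 is optimal for at least one of Set Cover and the permanent.

## 4 Scores computed from data

The tables above may look unlike statistical scores. We now show that the bounds for maximization persist for BIC, adapting Srebro's use of slightly biased parities [1]. For $m$ observations of $n$ binary variables, the BIC log-score of $A$ is
$$-m\widehat H(A)-(2^{|A|}-1)\tfrac12\ln m,$$
where $\widehat H(A)$ is the empirical entropy in nats.

**Proposition 9.** *Given integer log-scores $q$ with $|q|\le Q$, one can construct in $O^*(2^n)$ time a contingency table on $n$ binary variables, with counts of $O(n+\log Q)$ bits, such that every BIC-optimal chordal graph maximizes $q$. Hence the conclusions of Theorems 2 and 3 also follow from algorithms with the stated running times that find a BIC-optimal chordal graph from a contingency table.*

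*Proof.* Let $Q$ be a power of two, and put $\tau=1/(2^nQ)$ and $m=\tau^{-10}$. By Möbius inversion, $q(A)=\sum_{\varnothing\ne B\subseteq A}\omega(B)$ with $|\tau\omega(B)|\le1$. For each nonempty $B$, choose an integer multiple $\epsilon_B$ of $2^n/m$ within distance $2^n/m$ of
$$\sqrt{(\ln m+2\tau\omega(B))/m}.$$
Give the cell $x\in\{-1,1\}^V$ the count
$$m2^{-n}\Big(1+\sum_{B\ne\varnothing}\epsilon_B\prod_{v\in B}x_v\Big).$$
The counts are integers with sum $m$. They are positive because $\sum_B\epsilon_B=O(2^n\sqrt{\ln m/m})=o(1)$. Fast Möbius and Walsh–Hadamard transforms compute them in $O^*(2^n)$ time.

The marginal distribution on $A$ is $2^{-|A|}(1+y)$, where $y$ consists of the terms with $B\subseteq A$. Under the uniform distribution, $y$ has mean zero and mean square $\sum_{\varnothing\ne B\subseteq A}\epsilon_B^2$. Using $(1+y)\ln(1+y)=y+y^2/2+O(|y|^3)$, we find that the BIC log-score of $A$ is
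$$-m|A|\ln2+\tau q(A)+O\big(8^n(\ln m)^{3/2}/\sqrt m\big).$$
The error term also covers the rounding of the $\epsilon_B$, and it is $o(\tau/n)$.

By (1) applied to singletons, $\sum_C|C|-\sum_S|S|=n$. The BIC log-score of every chordal $G$ is therefore $-mn\ln2+\tau q(G)+o(\tau)$. Since $q(G)$ is an integer, the claim follows. $\square$

## 5 Concluding remarks

We have shown that, unless the base 2 for unrestricted Set Cover can be lowered, learning chordal Markov networks from local scores is exponentially harder than learning Bayesian networks. For high-precision averaging, the known dynamic programming is then optimal up to subexponential factors, and no regular prior avoids its cost.

For maximization we fall short of a tight bound under the same assumption. With polynomially bounded log-scores, the optimal base lies between $2^{1.06}>2.08$ and 3. We prove that it equals 3 only under the stronger assumption on Batch Set Cover. Closing the gap along our lines would require a substitute for the cancellation in (3). Our hard data sets are also exponentially large, so Proposition 9 does not limit algorithms that exploit a small sample size.
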